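# The Value Iteration Algorithm Needs $n^{3/2-o(1)}$ Iterations in the Worst Case for Every Transcendental Discount Factor, Even with Zero-One Rewards

Claude

*Autonomous unpublished manuscript*

**Abstract.** This note studies value iteration, started from zero and performed exactly, for $n$-state problems with rewards in $\{0,1\}$, transition probabilities in $\{0,\frac12,1\}$, and a fixed discount factor. The worst-case number of iterations needed to find an optimal policy is linear in $n$ if the discount factor is algebraic. It is at least $n^{3/2-o(1)}$ for every transcendental discount factor, and the exponent $3/2$ is exact for almost all of them. For suitable discount factors, it is at least of order $n^2$ for all large $n$ and exceeds any prescribed function for infinitely many $n$. No discount factor gives a superquadratic lower bound for all large $n$.

## 1. Introduction

Value iteration and policy iteration are standard methods for solving Markov Decision Processes (MDPs) with a discount factor $\beta\in(0,1)$; see [13, Chapter 6]. For fixed $\beta$, policy iteration is strongly polynomial, as shown by Ye [16]. Feinberg and Huang [5] showed that value iteration is not, and Feinberg, Huang, and Scherrer [6] extended this to modified policy iteration. The example in [5] uses rewards that are extremely close to one another. This note asks how much of its effect remains when the discount factor is the only number that can be complicated.

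Call an MDP *binary* if its rewards are in $\{0,1\}$ and its transition probabilities are in $\{0,\frac12,1\}$. If $\beta$ is rational with a $B$-bit denominator, the argument of Tseng [15] gives the bound $O(nB/\ln(1/\beta))$ on the number of iterations for binary MDPs with $n$ states. Littman, Dean, and Kaelbling [10] gave a lower bound of order $(1-\beta)^{-1}\ln(1-\beta)^{-1}$ for general MDPs. Lewis and Paul [9] and Feinberg and He [3, 4] showed that, for a fixed MDP, the number of iterations can be unbounded as $\beta$ approaches a point of $(0,1)$. We are not aware of an earlier superlinear lower bound in $n$ for binary MDPs with fixed $\beta$.

Let $N_\beta(n)$ be the worst-case number of iterations performed before an optimal policy is selected, over binary MDPs with at most $n$ states. Computations are exact and the initial values are zero. Ties go to the smallest action, which matters only during an initial number of iterations depending on $\beta$ alone. This note proves the following.

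1. If $\beta$ is algebraic, then $N_\beta(n)=\Theta(n)$. For *every* rational $\beta$, Tseng's bound is tight up to a factor $O(\log^2B)$ once $n$ exceeds an absolute constant times $B^2$.
2. For *every* transcendental $\beta$, $N_\beta(n)=\Omega(n^{3/2}/\log^2n)$. For almost every $\beta$, $N_\beta(n)=O(n^{3/2}\sqrt{\log n})$.
3. Given any function $\psi$, there is a dense set of $\beta$ for which $N_\beta(n)=\Omega(n^2)$ and $N_\beta(n)\ge\psi(n)$ for infinitely many $n$. On the other hand, for every $\beta$, $N_\beta(n)=O(n^2)$ along an infinite sequence of $n$.

Thus the arbitrarily fast growth found in [5] occurs with binary data and a single discount factor, although never at all large sizes. In our examples only two states offer a choice, each between two actions.

The main step concerns an integer polynomial with $k$-bit coefficients and degree almost $k$ that is very small at $\beta$. A direct evaluation takes about $k^2$ states. We obtain the effect of its $k$-th power with $O(k^2)$ states, by combining fast polynomial multiplication [14] with feedback. Simulating arithmetic by states that average their successors is an idea used by Balaji et al. [1]. The upper bounds combine Tseng's argument with classical methods of Mahler [11] and Gelfond [8].

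## 2. Example

Put $\lambda=\beta/2$. A *network of size $s$* has an input node, a zero node, and $s$ further nodes, one of which is the output. Each further node $x$ has an equation
$$w(x)=\lambda\big(\sigma'w(x')+\sigma''w(x'')\big),\qquad \sigma',\sigma''\in\{+1,-1\},\tag{1}$$
where $x'$ and $x''$ are arbitrary nodes. Cycles are allowed. Set $w=1$ at the input and $w=0$ at the zero node. Since $2\lambda<1$, the equations have a unique solution. Its value $g$ at the output is the *gain*, and $|g|\le\beta$. Connecting networks in series adds their sizes and multiplies their gains.

Given a network with $g\ne0$, we build a binary MDP. Rewards are zero and each state has the single action 0, unless stated otherwise. "Moves to $y$ or $y'$" means with probability $\frac12$ each. Let $\ell\ge2$ be the least integer with $2^{1-\ell}<\beta$, let $\eta=2^{-2\ell-2}$, and let $b$ be the least integer with $2^{-b}\le\eta(1-\beta)$.

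*The network.* State $o$ is absorbing. State $e$ has reward 1 and moves to $o$. Each node $x$ is represented by states $x^+$ and $x^-$. These are $e$ and $o$ for the input, and both are $o$ for the zero node. For a node satisfying (1) they are new states, and $x^{\pm}$ moves to $(x')^{\pm\sigma'}$ or $(x'')^{\pm\sigma''}$. Let $y$ and $\bar y$ be the states $x^+$ and $x^-$ of the output if $g>0$, and the same states in the reverse order if $g<0$.

*Delays.* For a state $x$, let $x^{(0)}=x$, and let $x^{(i)}$ be a new state that moves to $x^{(i-1)}$ or $o$. We include these chains up to $y^{(b)}$, $\bar y^{(b)}$, and $e^{(\ell-1)}$.

*Two cycles.* State $c_0$ moves to $c_0$ or $c_1$. State $c_i$ moves to $c_{i+1}$ for $1\le i\le\ell$. State $c_{\ell+1}$ has reward 1 and moves to $c_0$. The states $\bar c_0,\dots,\bar c_{\ell+1}$ form a copy of this cycle, except that $\bar c_0$ also has action 1, which moves to $e^{(\ell-1)}$ or $o$.

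*The decision.* At state $x_*$, action 0 moves to $\bar c_0$ or $\bar y^{(b)}$, and action 1 moves to $c_0$ or $y^{(b)}$.

The MDP has $2s+n_0$ states, where $n_0$ depends only on $\beta$ and is at most an absolute constant times $\ln\frac1{\beta(1-\beta)}$.

### 2.1. Discounted-reward criterion

A *policy* $\phi$ selects an action $\phi(x)\in\mathbb A(x)$ at each state $x$. Its value is $\mathbb E_x^\phi\sum_{i\ge0}\beta^ir(x_i,a_i)$. Let $v(x)$ be the maximum of this value over all policies. The function $v$ is the unique solution of the optimality equation, and $\phi$ is optimal if and only if the *gap*
$$\gamma(x,a)=v(x)-r(x,a)-\beta\sum_{x'}p(x'|x,a)v(x')\ge0$$
vanishes at $a=\phi(x)$ for all $x$; see [13, Chapter 6].

In the example, the differences $v(x^+)-v(x^-)$ solve the network equations. Hence $v(y)-v(\bar y)=|g|$, and
$$v(y^{(b)})-v(\bar y^{(b)})=\lambda^b|g|.$$
Action 1 at $\bar c_0$ earns $2^{-\ell}\beta^\ell$ in total. This is less than $\beta^{\ell+1}/2\le v(c_0)$, so $v(\bar c_0)=v(c_0)$. Therefore action 1 is the only optimal action at $x_*$.

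### 2.2. Running time of value iterations

Starting with $V_0\equiv0$, the algorithm computes
$$V_{j+1}(x)=\max_{a\in\mathbb A(x)}\Big\{r(x,a)+\beta\sum_{x'}p(x'|x,a)V_j(x')\Big\},$$
and $\phi^{j+1}(x)$ is the smallest maximizing action. Thus $V_j$ is the optimal expected discounted reward over the epochs $0,\dots,j-1$. Formally, $N_\beta(n)$ is the largest $j$ such that none of $\phi^1,\dots,\phi^j$ is optimal for some binary MDP with at most $n$ states.

For $j\le\ell$, the function $V_j$ vanishes at all four successors of $x_*$, so $\phi^{j+1}(x_*)=0$. This is the only use of the rule for ties.

Now let $j>\ell$. The process started at $c_0$ visits $c_0$ during any $\ell+2$ consecutive epochs, and it stays there with probability $\frac12$ at each step. So it is at $c_0$ at any given epoch with probability at least $2^{-\ell-1}$.

Starting from $\bar c_0$, follow the cycle, but use action 1 if the state is $\bar c_0$ at epoch $j-1-\ell$. In that event the cycle would pay nothing more within the horizon, whereas action 1 earns $2^{-\ell}\beta^{j-1}$ in expectation. Hence
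$$V_j(\bar c_0)-V_j(c_0)\ge2\eta\beta^j.$$
From $y^{(b)}$ or $\bar y^{(b)}$, a reward is ever collected with probability at most $2^{-b}$. At these two states, therefore,
$$0\le v-V_j\le 2^{-b}\beta^j/(1-\beta)\le\eta\beta^j.$$
It follows that the advantage of action 0 over action 1 at $x_*$, computed from $V_j$, is at least
$$\lambda\big(2\eta\beta^j-\eta\beta^j-\lambda^b|g|\big)>\lambda\eta\big(\beta^j-|g|\big).$$
So $\phi^{j+1}$ is not optimal as long as $\beta^j\ge|g|$, which proves the following.

**Lemma 1.** *If a network of size at most $s$ has gain $g\neq0$, then*
$$N_\beta(2s+n_0)>\frac{\ln(1/|g|)}{\ln(1/\beta)}.$$

## 3. Networks with small gains

Let $Q$ be a nonzero integer polynomial with leading coefficient $a$ and roots $\alpha_i$. Let $\|Q\|$ be the sum of the absolute values of its coefficients, and put
$$M(Q)=|a|\prod_i\max\{1,|\alpha_i|\},\qquad t(Q)=\deg Q+\ln M(Q).$$
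Then $t(Q)\ge0$, $t(QQ')=t(Q)+t(Q')$, and $M(Q)\le\|Q\|\le2^{\deg Q}M(Q)$; see [2, Section 1.6].

For algebraic $\alpha$, let $t(\alpha)\ge1$ be the value of $t$ at its minimal polynomial over $\mathbb Z$. For transcendental $\alpha$, let $t(\alpha)=\infty$. Thus $Q(\alpha)=0$ implies $t(\alpha)\le t(Q)$. If $\beta=p/q$ in lowest terms, then $t(\beta)=1+\ln q$.

### 3.1. An arbitrary discount factor

A *circuit* consists of layers of gates. Each gate computes a signed sum of two terms, each of which is zero or a value from the preceding layer. If a circuit with $\Delta$ layers computes a linear map, then replacing its gates by nodes (1) computes $\lambda^\Delta$ times that map. Polynomials are represented by their coefficients.

For polynomials of degree less than $m$, the shift $U(Y)\mapsto U(Y\pm1)$ takes $m-1$ layers of $m$ gates. Indeed, each step of Horner's rule replaces $u_j$ by $u_j\pm u_{j+1}$ for a range of indices $j$. We also need multiplication by a fixed polynomial.

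**Lemma 2.** *For each $k\ge2$ there are positive integers $\Delta$ and $D\le2^\Delta$ with the following property. If $f$ has degree less than $k$ and coefficients in $\{-1,0,1\}$, then the map $U\mapsto DfU$, for $\deg U<k$, is computed by a circuit with $\Delta$ layers and $O(k\log^2k)$ gates.*

*Proof.* We count the gates in the Schönhage–Strassen algorithm [14], [7, Section 8.3]. Let $R_L=\mathbb R[Y]/(Y^L+1)$. It suffices to multiply in $R_L$, where $L=2^\nu$ and $2k\le L<4k$.

For $\nu\ge3$, put $L'=2^{\lfloor\nu/2\rfloor}$ and $L''=L/L'$. Cut $f$ and $U$ into $L''$ blocks of $L'$ coefficients, and regard them as polynomials in $Z=Y^{L'}$ over $R_{2L'}$. We multiply them modulo $Z^{L''}+1$ and then substitute $Z=Y^{L'}$, which takes one layer.

The element $\zeta=Y^{2L'/L''}$ of $R_{2L'}$ satisfies $\zeta^{L''}=-1$, and multiplication by its powers only permutes coefficients and changes signs. So the fast Fourier transform evaluates $U$ at the odd powers of $\zeta$ with $O(\nu)$ layers of $2L$ gates. These values are multiplied recursively by the corresponding values of $f$. The inverse transform, with its division omitted, returns $L''$ times the result. It takes at least $\log_2L''$ and at most $O(\nu)$ layers.

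Each level of the recursion replaces $\nu$ by $\lfloor\nu/2\rfloor+1$, doubles the total number of coefficients, and multiplies the bound on the coefficients of $f$ by $L''$. The value $\nu=2$ is reached within $1+\log_2\nu$ levels, and the exponents encountered sum to $O(\nu)$. Hence the transforms take $O(\log k)$ layers of $O(k\log k)$ gates.

In the remaining products in $R_4$, the fixed factors have integer coefficients with $O(\log k)$ bits. Multiplication by such an integer takes $O(\log k)$ layers of two gates, one doubling and one accumulating. We use the same number of layers for all $f$. Finally, $D$ is the product of the numbers $L''$ over the levels. ∎

Now let $k\ge2$ satisfy $3k\le t(\beta)$, and put $d=1+\lceil k/\log_2^2k\rceil\le k+1$.

*A small number.* There are $2^{kd}$ tuples $(f_1,\dots,f_d)$ of polynomials of degree less than $k$ with coefficients in $\{0,1\}$. For each of them, $\sum_i\lambda^if_i(2)$ lies in $[0,2^k-1]$. Subtracting two tuples with closest sums gives polynomials $f_i$ with coefficients in $\{-1,0,1\}$ such that the integers $f_i(2)$ are not all zero and
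$$\theta:=\sum_{i=1}^d\lambda^if_i(2)\quad\text{satisfies}\quad|\theta|\le\frac{2^k-1}{2^{kd}-1}\le2^{-k(d-1)}.$$
We have $2^d\theta=\beta Q(\beta)$ for the nonzero integer polynomial $Q(z)=\sum_i2^{d-i}f_i(2)z^{i-1}$. Since $t(Q)\le k+(2k+1)\ln2<3k\le t(\beta)$, it follows that $\theta\ne0$.

*A triangular map with diagonal proportional to $\theta$.* Put $F(Y)=\sum_i\lambda^if_i(Y)$, and write $F(Y+2)=\sum_j\theta_jY^j$, so that $\theta_0=\theta$. We build an acyclic block of nodes with inputs $u_0,\dots,u_{k-1}$. Up to a positive factor common to all results of a step, it does the following.

1. By two shifts, compute $U(Y)=\sum_ju_j(Y-2)^j$.
2. By Lemma 2, compute $W_i=f_iU$ for $i=1,\dots,d$.
3. Compute $Z_i=\lambda(W_i+Z_{i+1})$ for $i=d,\dots,1$, where $Z_{d+1}=0$. Thus $Z_1=FU$.
4. By two shifts, compute $Z_1(Y+2)=F(Y+2)\sum_ju_jY^j$.
5. Multiply each of the first $k$ coefficients by $\lambda$, using one node for each.

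The block has $O(k^2+dk\log^2k)=O(k^2)$ nodes. Its outputs are
$$u'_l=\kappa\sum_{j=0}^l\theta_{l-j}u_j,\qquad l=0,\dots,k-1.$$
Here $\kappa$ is $D$ times a power of $\lambda$ with exponent greater than $\Delta$, so $0<\kappa<\frac12$. No node exceeds $\max_j|u_j|$ in absolute value. By step 5, $|u_l'|\le\frac12\max_j|u_j|$ for all real inputs. Consequently,
$$\kappa\sum_{j=0}^{k-1}|\theta_j|\le\tfrac12.\tag{2}$$

*Feedback.* Turn the block into a network by taking $u_{k-1}$ as the input and using the node $u'_l$ as $u_{l-1}$ for $l=1,\dots,k-1$. The output is $u_{-1}:=u'_0$. The solution of this network satisfies all equations of the block, so
$$u_{l-1}=\kappa\theta u_l+\kappa\sum_{j=0}^{l-1}\theta_{l-j}u_j,\qquad l=0,\dots,k-1.\tag{3}$$
We claim that
$$\tfrac23\kappa|\theta||u_l|\le|u_{l-1}|\le2\kappa|\theta||u_l|.\tag{4}$$
This is clear for $l=0$. Suppose it holds for all indices below $l$. By (2), $2\kappa|\theta|\le1$, so $|u_0|\le\dots\le|u_{l-1}|$. By (2) again, the last term of (3) is at most $\frac12|u_{l-1}|$ in absolute value. This gives (4) for $l$.

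Since $u_{k-1}=1$, multiplying the inequalities (4) shows that the gain satisfies
$$0<|g|\le|\theta|^k\le2^{-k^3/\log_2^2k}.\tag{5}$$
The size of the network is at most $Kk^2$ for an absolute constant $K\ge1$.

*Choice of $k$.* Let $n\ge2n_0+2$, $s=\lfloor(n-n_0)/2\rfloor\ge n/4$, and $h=\min\{t(\beta),\sqrt n\}$. Take
$$k=\big\lfloor\min\{t(\beta)/3,\sqrt{s/K}\}\big\rfloor.$$
If $k\ge2$, then $k\le h$ and $k$ is at least an absolute constant times $h$. Connect $\lfloor s/(Kk^2)\rfloor$ copies of the above network in series. By (5), the resulting gain is nonzero and satisfies $\log_2(1/|g|)\ge sk/(2K\log_2^2k)$.

If $k<2$, then $h$ is bounded by an absolute constant, and we use a path of $s$ nodes with gain $\lambda^s<2^{-s}$. In both cases Lemma 1 gives the main result.

**Theorem 1.** *There are absolute constants $c,C>0$ such that, for all $\beta\in(0,1)$ and $n\ge C\ln\frac1{\beta(1-\beta)}$,*
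$$N_\beta(n)\ge\frac{c\,nh}{\ln^2(2h)\,\ln(1/\beta)},\qquad h=\min\{t(\beta),\sqrt n\}.$$
*In particular, $N_\beta(n)=\Omega(n^{3/2}/\log^2n)$ for every transcendental $\beta$.*

### 3.2. Specially chosen discount factors

Fix a function $\psi:\mathbb N\to\mathbb N$ and a nonempty open interval $I\subset(0,1)$. We construct acyclic networks of sizes $a_k$ whose gains are polynomials $P_k(\lambda)$, and then choose $\lambda$. The recursion is modeled on Mignotte's polynomials with close roots [12].

Choose positive integers $p<p'$ and $q$ with $2p/q,\,2p'/q\in I$, and choose $\nu$ with $2^\nu\ge p'+q$. Put
$$P_0=\lambda^\nu(p'-q\lambda),\qquad P_1=\lambda^\nu(q\lambda-p).$$
Each is the gain of a binary tree of depth $\nu$ whose leaves are, with signs, the input, the zero node, or a node with value $\lambda$. For $k\ge1$, put
$$P_{k+1}=\lambda\big(P_{k-1}^{m_k}-P_k\big),\qquad a_{k+1}=m_ka_{k-1}+a_k+1.$$
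The corresponding network consists of $m_k$ copies of network $k-1$ in series, one copy of network $k$, and one subtracting node. We take $m_k$ so large that
$$m_k\ge\psi(3a_k)\qquad\text{and}\qquad m_ka_{k-1}\ge(1-2^{-k})a_{k+1}.$$

We next define closed intervals $J_k$ on which $P_{k-1}$ and $P_k$ are positive, except that $P_k$ vanishes at one endpoint $\xi_k$ and $P_{k-1}$ vanishes at the other. Start with $J_1=[p/q,p'/q]$. Given $J_k$, the polynomial $P_{k+1}$ is positive at $\xi_k$ and negative at the other endpoint. Let $\xi_{k+1}$ be its zero in $J_k$ nearest to $\xi_k$, and let $J_{k+1}$ have endpoints $\xi_k$ and $\xi_{k+1}$.

These intervals are nested, and $J_{k+2}$ lies in the interior of $J_k$. Take $\lambda$ in their intersection and $\beta=2\lambda\in I$. Then all $P_k(\lambda)$ are positive. Positivity of $P_{k+1}(\lambda)$ gives $P_k(\lambda)<P_{k-1}(\lambda)^{m_k}$. Thus the numbers $\Lambda_k=-\ln P_k(\lambda)\ge\ln(1/\beta)$ satisfy $\Lambda_k\ge m_k\Lambda_{k-1}$, and
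$$\frac{\Lambda_k}{a_ka_{k+1}}\ge(1-2^{-k})\frac{\Lambda_{k-1}}{a_{k-1}a_k}.$$
Since $\prod_{k\ge1}(1-2^{-k})>0$, there is $\varepsilon>0$ with $\Lambda_k\ge\varepsilon a_ka_{k+1}$ for all $k$.

If $a_k\le s<a_{k+1}$, then $\lfloor s/a_k\rfloor$ copies of network $k$ in series have a positive gain of at most $\exp(-\varepsilon s^2/2)$. By Lemma 1, $N_\beta(n)=\Omega(n^2)$. Also, once $a_k\ge n_0$, Lemma 1 gives
$$N_\beta(3a_k)>\Lambda_k/\ln(1/\beta)\ge m_k\ge\psi(3a_k).$$

**Theorem 2.** *For every $\psi:\mathbb N\to\mathbb N$, every nonempty open subinterval of $(0,1)$ contains a $\beta$ such that $N_\beta(n)=\Omega(n^2)$ and $N_\beta(n)\ge\psi(n)$ for infinitely many $n$.*

## 4. Upper bounds

The bounds in this section hold for every rule for ties and any number of actions. They bound the *last* iteration at which a nonoptimal policy is selected.

Consider a binary MDP with $n$ states, adding isolated states if necessary. Suppose $\phi^j$ is not optimal. Then it selects, at some state $x$, an action $a$ with $\gamma(x,a)>0$. Since $0\le v-V_i\le\beta^i/(1-\beta)$ for all $i$,
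$$\gamma(x,a)\le v(x)-V_j(x)\le\beta^j/(1-\beta).$$
Let $P$ and $r$ be the transition matrix and reward vector of an optimal policy, and let $\mathbf 1_x$ be the $x$-th unit row vector. Define the integer polynomial
$$G(z)=\det\begin{pmatrix}2I-2zP&2r\\2\,\mathbf 1_x-2z\,p(\cdot|x,a)&2r(x,a)\end{pmatrix}.$$
Taking the Schur complement gives $G(\beta)=-2\gamma(x,a)\det(2I-2\beta P)$. The last determinant is nonzero and at most $4^n$ in absolute value.

Let $\mathcal F_n$ be the set of all nonzero polynomials given by determinants of the displayed form with binary data. It does not depend on $\beta$. Each row is specified by a reward, two successors, and at most one further state, and the norms of its entries sum to at most 6. Hence $|\mathcal F_n|\le(2n^3)^{n+1}$, and each $G\in\mathcal F_n$ satisfies
$$\deg G\le n+1,\qquad\|G\|\le6^{n+1},\qquad t(G)\le6n.$$
Let $\Gamma(n)$ be the maximum of 0 and the numbers $\ln(1/|G(\beta)|)$ over $G\in\mathcal F_n$ with $G(\beta)\ne0$. We have shown that
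$$N_\beta(n)\ln(1/\beta)\le\Gamma(n)+3n+\ln\frac1{1-\beta}.\tag{6}$$

### 4.1. Algebraic discount factors

Let $Q$ be the minimal polynomial of $\beta$ over $\mathbb Z$, and let $G$ be an integer polynomial with $G(\beta)\neq0$. Their resultant is a nonzero integer, so
$$1\le|G(\beta)|\,\|G\|^{\deg Q-1}M(Q)^{\deg G}.$$
For $G\in\mathcal F_n$ this gives $\Gamma(n)\le4n\,t(\beta)$. For $G=1-z$ it gives $\ln\frac1{1-\beta}\le t(\beta)$. By (6), $N_\beta(n)\le8n\,t(\beta)/\ln(1/\beta)$.

### 4.2. Transcendental discount factors

The next estimate is a version of Mahler's discriminant argument [11].

**Lemma 3.** *Let $Q\in\mathbb Z[z]$ be irreducible and nonconstant, let $Q(\beta)\ne0$, and let $\rho$ be the distance from $\beta$ to the nearest complex root of $Q$. Put $\sigma=\max\{0,\ln(1/\rho)\}$. Then, for every integer $\mu\ge1$,*
$$\ln(1/|Q(\beta)|)\le\mu\sigma+t(Q)^2/\mu.$$

*Proof.* Order the roots $\alpha_1,\dots,\alpha_m$ by increasing distance from $\beta$, and put $\sigma_j=\max\{0,-\ln|\beta-\alpha_j|\}\le\sigma$. For $i<j$,
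$$|\alpha_i-\alpha_j|\le2\max\{1,|\alpha_i|\}\max\{1,|\alpha_j|\}\,e^{-\sigma_j}.$$
The discriminant of $Q$ is a nonzero integer, so
$$1\le2^{m(m-1)/2}M(Q)^{m-1}\exp\Big(-\sum_j(j-1)\sigma_j\Big).$$
Hence $\sum_j(j-1)\sigma_j\le t(Q)^2$, and $\sum_{j>\mu}\sigma_j\le t(Q)^2/\mu$. The result follows from $\ln(1/|Q(\beta)|)\le\sum_j\sigma_j$. ∎

*Almost every $\beta$.* There are $e^{O(T^2)}$ algebraic numbers $\alpha$ with $t(\alpha)\le T$, and the members of $\mathcal F_n$ have $e^{O(n\ln n)}$ roots in total. By the Borel–Cantelli lemma, almost every $\beta$ is transcendental and has a constant $A$ such that

- $|\beta-\alpha|\ge e^{-At(\alpha)^2}$ for all algebraic $\alpha$;
- $|\beta-\alpha|\ge e^{-An\ln n}$ for all $n\ge2$ and all roots $\alpha$ of members of $\mathcal F_n$.

Let $Q$ be a nonconstant irreducible factor of $G\in\mathcal F_n$, and put $\tau=\min\{t(Q),\sqrt{n\ln n}\}$. Then $\sigma\le A\tau^2$ in Lemma 3. Taking $\mu=\lceil t(Q)/\tau\rceil\le2t(Q)/\tau$ gives
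$$\ln(1/|Q(\beta)|)\le(2A+1)\,t(Q)\sqrt{n\ln n}.$$
Sum over these factors with their multiplicities. Since $t(G)\le6n$, we obtain $\Gamma(n)\le6(2A+1)n^{3/2}\sqrt{\ln n}$.

*Every transcendental $\beta$.* We follow the proof of Gelfond's criterion [8]. Suppose $\Gamma(n)\ge120n^2$ for all large $n$. Since $t(G)\le6n$, some nonconstant irreducible factor $Q_n$ of a member of $\mathcal F_n$ satisfies
$$\ln(1/|Q_n(\beta)|)\ge20n\,t_n,\qquad t_n:=t(Q_n)\le6n.$$
By Lemma 3 with $\mu=1$, it has a root $\alpha_n$ with $|\beta-\alpha_n|\le e^{-14nt_n}$. Therefore
$$|\alpha_n-\alpha_{n+1}|\le2e^{-14n\min\{t_n,t_{n+1}\}}<e^{-t_nt_{n+1}}.$$

Liouville's inequality [2, Section 1.5] states that distinct algebraic numbers $\alpha,\alpha'$, whose minimal polynomials have degrees $m,m'$ and measures $M,M'$, satisfy
$$|\alpha-\alpha'|\ge2^{-mm'}M^{-m'}(M')^{-m}\ge e^{-t(\alpha)t(\alpha')}.$$
So $\alpha_n$ is eventually constant. Since $\alpha_n\to\beta$, the number $\beta$ is algebraic, a contradiction. Hence $\Gamma(n)<120n^2$ for infinitely many $n$.

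Together with (6) and Section 4.1, these estimates prove the last theorem.

**Theorem 3.**

*(a) If $\beta$ is algebraic, then $N_\beta(n)\le8n\,t(\beta)/\ln(1/\beta)$ for all $n$.*

*(b) For Lebesgue-almost every $\beta$, $N_\beta(n)=O(n^{3/2}\sqrt{\log n})$.*

*(c) For every $\beta$, $N_\beta(n)\le121n^2/\ln(1/\beta)$ for infinitely many $n$.*

By Theorems 1 and 3, $N_\beta(n)=\Theta(n)$ if and only if $\beta$ is algebraic, and $N_\beta(n)=n^{3/2+o(1)}$ for almost every $\beta$. If $\beta$ is rational with a $B$-bit denominator in lowest terms, then $t(\beta)=\Theta(B)$ and $\ln\frac1{\beta(1-\beta)}=O(B)$. The two theorems then determine $N_\beta(n)$ within a factor $O(\log^2B)$ whenever $n$ exceeds an absolute constant times $B^2$. Finally, part (c) shows that the quadratic bound in Theorem 2 is the best that can hold for all large $n$.

## References

[1] N. Balaji, S. Kiefer, P. Novotný, G. A. Pérez, M. Shirmohammadi, On the complexity of value iteration, ICALP 2019; arXiv:1807.04920.

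[2] E. Bombieri, W. Gubler, *Heights in Diophantine Geometry*, Cambridge University Press, 2006.

[3] E. A. Feinberg, G. He, Strong polynomiality of the value iteration algorithm for computing nearly optimal policies for discounted dynamic programming, arXiv:2001.10174.

[4] E. A. Feinberg, G. He, Properties of turnpike functions for discounted finite MDPs, arXiv:2502.05375.

[5] E. A. Feinberg, J. Huang, The value iteration algorithm is not strongly polynomial for discounted dynamic programming, Oper. Res. Lett. 42 (2014) 130–131.

[6] E. A. Feinberg, J. Huang, B. Scherrer, Modified policy iteration algorithms are not strongly polynomial for discounted dynamic programming, Oper. Res. Lett. 42 (2014) 429–431.

[7] J. von zur Gathen, J. Gerhard, *Modern Computer Algebra*, 3rd ed., Cambridge University Press, 2013.

[8] A. O. Gelfond, *Transcendental and Algebraic Numbers*, Dover, 1960.

[9] M. E. Lewis, A. Paul, Uniform turnpike theorems for finite Markov decision processes, Math. Oper. Res. 44 (2019) 1145–1160.

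[10] M. L. Littman, T. L. Dean, L. P. Kaelbling, On the complexity of solving Markov decision problems, UAI 1995, 394–402.

[11] K. Mahler, An inequality for the discriminant of a polynomial, Michigan Math. J. 11 (1964) 257–262.

[12] M. Mignotte, Some useful bounds, in: *Computer Algebra: Symbolic and Algebraic Computation*, Springer, 1982, 259–263.

[13] M. L. Puterman, *Markov Decision Processes: Discrete Stochastic Dynamic Programming*, Wiley, 1994.

[14] A. Schönhage, V. Strassen, Schnelle Multiplikation großer Zahlen, Computing 7 (1971) 281–292.

[15] P. Tseng, Solving H-horizon, stationary Markov decision problems in time proportional to log(H), Oper. Res. Lett. 9 (1990) 287–297.

[16] Y. Ye, The simplex and policy-iteration methods are strongly polynomial for the Markov decision problem with a fixed discount rate, Math. Oper. Res. 36 (2011) 593–603.
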